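# SHARP SIZE-INDEPENDENT RATES FOR EYDELAND'S PROCEDURE ON CONVEX SUMS OF TERMS WITH CONVEX $r$-TH POWERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eydeland's procedure minimizes $\Phi=\sum_{i=1}^m f_i$ by minimizing weighted sums of the compositions $g_i(f_i)$. We study it when $\Phi$ and the compositions are convex, but the terms $f_i$ need not be. Let $g_i(\alpha)=\alpha^r$, $r>1$, and $f_i\ge1$, and let the initial value of $\Phi/m$ and the values of the terms at a minimizer be bounded by a fixed constant $B>1$. We prove that the worst error in $\Phi/m$ after $k$ steps, over all $m$, is of exact order $k^{-1/r}$. For convex terms it is $O(1/k)$. If all terms take values in $[1,K]$, the error is $O(k^{-\theta_K})$, where $\theta_K\in(1/r,1)$ is the root of an explicit integral equation. For all sufficiently large $K$ we construct examples showing that this exponent cannot be increased.

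AMS (MOS) Subject Classifications: 65K05, 90C25, 90C60

Key Words: Transformation of the objective function, reweighting, rate of convergence, lower bound

## SIGNIFICANCE AND EXPLANATION

Eydeland's first convergence theorem asks that the sum be convex, while his rate estimates ask that every term be convex. This paper measures the difference between the two hypotheses for power transformations with convex subproblems. On a single problem the rate $1/k$ survives. It is lost when the estimate must be uniform in the number of terms, as it should be when the sum comes from a fine discretization or a large sample. Under the normalization above, with $r=2$, accuracy $\varepsilon$ can require of order $\varepsilon^{-2}$ steps instead of $\varepsilon^{-1}$.

---

**1.** This paper concerns the method of transformation of the objective function described by Eydeland [3]. The method replaces each term of a sum by an increasing convex function of that term, and corrects for the replacement by a weight. Consider the problem of minimizing

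$$\Phi(x)=\sum_{i=1}^m f_i(x),\qquad f_i\ge0,\tag{1}$$

on a closed convex set $D$ in a Euclidean space. Let $g_i\in C^1[0,\infty)$ be non-negative convex functions with $g_i'(f_i(x))\ge\delta>0$ on $D$. Starting from $x^0\in D$, one takes

$$x^{k+1}\in\operatorname{Arg}\min_{x\in D}\ \sum_{i=1}^m g_i(f_i(x))/g_i'(f_i(x^k)).\tag{2}$$

As in [3], we suppose that these minima are attained. Our standing assumption is that

$$\Phi\ \text{ and }\ q_i=g_i(f_i),\ \ i=1,\dots,m,\ \text{ are convex on } D.\tag{3}$$

Thus both the problem and its subproblems are convex. The terms need not be: an instance is $\sqrt{1+|x|}+(1+(x-a)^2)$ with $g_i(\alpha)=\alpha^2$.

Theorem 1 of [3] treats nonconvex terms when the iterates have a bounded subsequence, and Theorem 2 treats terms which are convex outside a ball. Neither gives a rate. The estimates $O(1/k)$ of [3, Lemma 3] require convex terms. How much of these estimates remains true under (3)?

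In Section 2 we show that (3) gives convergence without any boundedness hypothesis. In Section 3 we take $g_i(\alpha)=\alpha^r$ and prove estimates for $\Phi/m$ which depend neither on $m$ nor on the dimension. The exponent is $1/r$ for terms bounded only from below, and $\theta_K$ for terms with values in $[1,K]$. In Section 4 we show that the first estimate is exact up to a constant. In Section 5 we show that the second exponent is exact when $K$ is large. Section 6 contains two examples and the comparison with earlier work. We write $t_+=\max\{t,0\}$, and $C$, $c$ denote positive constants which may change from line to line.

**2.** We begin with general transforming functions. Following [3], put

$$\phi(x,y)=\Phi(y)+\sum_{i=1}^m[q_i(x)-q_i(y)]/g_i'(f_i(y)).$$

Convexity of the $g_i$ gives $\phi(x,y)\ge\Phi(x)$. Since $x^{k+1}$ minimizes $\phi(\cdot,x^k)$,

$$\Phi(x^{k+1})\le\phi(x,x^k),\qquad x\in D.\tag{4}$$

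In particular the numbers $\Delta_k=\Phi(x^k)-\Phi(x^{k+1})$ are non-negative and tend to zero. For a fixed $z\in D$ we put

$$\mu_k=\Phi(x^k)-\Phi(z),\qquad x(t)=x^k+t(z-x^k).$$

By convexity,

$$\Phi(x(t))\le\Phi(x^k)-t\mu_k,\qquad0\le t\le1.\tag{5}$$

The sequence $\mu_k$ does not increase, so in upper estimates we need only consider indices with $\mu_k>0$.

**Theorem 1.** Under (3), $\Phi(x^k)\downarrow\inf_D\Phi$. If in addition each $g_i'$ is locally Lipschitz on $\{\alpha: g_i'(\alpha)\ge\delta\}$, then $\mu_k\le C/k$ for $k\ge1$, where $C$ depends on the problem, on $x^0$ and on $z$.

**Proof.** Let $0<\tau\le1$ and

$$d_i=f_i(x(\tau))-f_i(x^k),\qquad w_i=[q_i(x(\tau))-q_i(x^k)]/g_i'(f_i(x^k)).$$

Convexity of $q_i$ gives $w_i\le\tau q_i(z)/\delta$, and (4) gives $\sum w_i\ge-\Delta_k$. Hence $\sum|w_i|\le C\tau+\Delta_k$.

By (5), the values $f_i(x^k)$ and $f_i(x(\tau))$ lie in the compact interval $\{\alpha\in[0,\Phi(x^0)]:g_i'(\alpha)\ge\delta\}$. Let $\omega$ be a common modulus of continuity of the $g_i'$ on these intervals. The mean value theorem gives $|d_i|\le C|w_i|$ and $w_i-d_i\le|d_i|\,\omega(|d_i|)/\delta$. Therefore

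$$\tau\mu_k\le-\sum d_i\le\Delta_k+C(\tau+\Delta_k)\,\omega(C(\tau+\Delta_k)).$$

Letting first $k\to\infty$ and then $\tau\to0$, we find that $\lim\mu_k\le0$ for every $z$.

In the Lipschitz case the same inequality gives $\tau\mu_k\le C(\Delta_k+\tau^2)$, where we may take $C\ge\mu_0$. The choice $\tau=\mu_k/(2C)$ yields $\mu_{k+1}\le\mu_k-\mu_k^2/(4C^2)$, whence $\mu_k\le4C^2/k$. ∎

**3.** From now on

$$g_i(\alpha)=\alpha^r,\qquad r>1,\qquad\sigma=1/r.$$

We call the problem *admissible* if (3) holds and $f_i\ge1$ on $D$. For $1<K\le\infty$ and $0<\theta<1$ define

$$R_K(y)=\max\{1-y,K^{-r}\}^\sigma-1+\sigma y,\qquad I_K(\theta)=\int_0^\infty R_K(y)\,y^{-2-\theta}dy,$$

where $\infty^{-r}=0$.

**Lemma 2.** The function $I_K$ has exactly one zero $\theta_K$ in $(0,1)$, and it is negative to the right of this zero. Moreover,

$$\int_u^\infty R_K(y)\,y^{-2-\theta_K}dy\ge0,\qquad u>0.\tag{6}$$

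We have $\theta_\infty=1/r$, and $\theta_K$ decreases strictly to $1/r$ as $K\uparrow\infty$.

**Proof.** The function $R_K$ is negative on $(0,1-K^{-r}]$, and after that it is affine and increasing. So it changes sign at a single point $y_0$. It follows that

$$y_0^\theta I_K(\theta)=\int_0^\infty R_K(y)\,(y_0/y)^\theta\,y^{-2}dy$$

is strictly decreasing in $\theta$. It tends to $+\infty$ as $\theta\to0$, since $R_K(y)\sim\sigma y$ at infinity. It tends to $-\infty$ as $\theta\to1$, since $R_K(y)\sim-\sigma(1-\sigma)y^2/2$ at zero. This gives the first assertion, and (6) follows from the single change of sign.

For $0<u<1$ direct integration gives

$$\int_u^\infty R_\infty(y)\,y^{-2-\sigma}dy=\frac{(1-u)^{1+\sigma}-1+(1+\sigma)u}{(1+\sigma)u^{1+\sigma}},$$

which tends to zero with $u$. Hence $\theta_\infty=\sigma$. Finally, $I_K(\theta)$ decreases strictly to $I_\infty(\theta)$ as $K\uparrow\infty$, which gives the last assertion. ∎

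We normalize the initial point and the comparison point by

$$\Phi(x^0)\le Bm,\qquad f_i(z)\le B,\quad i=1,\dots,m.\tag{7}$$

If all terms are at most $K<\infty$, this holds with $B=K$.

**Theorem 3.** Let the problem be admissible, let $f_i\le K$ on $D$, where $1<K\le\infty$, and let (7) hold. Then

$$\frac{\Phi(x^k)-\Phi(z)}m\le C\,k^{-\theta_K},\qquad k\ge1,$$

where $C$ depends only on $r$, $K$ and $B$. In particular, with no upper bound on the terms the estimate is $C(r,B)\,k^{-1/r}$.

**Proof.** Write $\theta=\theta_K$, fix $\tau\in(0,1)$, and put

$$a_i=f_i(x^k),\qquad v_i=\frac1\tau\left(\frac{q_i(x(\tau))}{q_i(x^k)}-1\right).$$

Convexity of $q_i$ gives $v_i\le B^r$. The inequality (4) at $x(\tau)$ reads

$$\sigma\sum a_iv_i\ge-\Delta_k/\tau.\tag{8}$$

For $\tau\le t\le1$ convexity also gives $q_i(x(t))\ge(1+v_it)\,q_i(x^k)$. Since $f_i\ge1\ge a_i/K$, we obtain

$$f_i(x(t))\ge a_i\max\{1+v_it,K^{-r}\}^\sigma,\qquad\tau\le t\le1.\tag{9}$$

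We claim that for every $v\le B^r$

$$\int_\tau^1\big[\max\{1+vt,K^{-r}\}^\sigma-1\big]\,t^{-2-\theta}dt\ \ge\ \frac{\sigma v}{\theta}\,\tau^{-\theta}-C_1,\tag{10}$$

where $C_1=B^r/\theta+B^{2r}/(1-\theta)$. For $v\ge0$ this follows from $(1+vt)^\sigma-1\ge\sigma vt-v^2t^2$. For $v<0$ the integrand is negative, so extending the integral to $[\tau,\infty)$ decreases it. The expression in brackets equals $R_K(|v|t)+\sigma vt$. By (6), the extended integral is at least $\sigma v\tau^{-\theta}/\theta$. This proves (10).

Now take $v=v_i$ in (10), multiply by $a_i$ and sum over $i$. By (5), (9), (8) and $\sum a_i\le Bm$,

$$-\mu_k\frac{\tau^{-\theta}-1}\theta\ \ge\ \int_\tau^1[\Phi(x(t))-\Phi(x^k)]\,t^{-2-\theta}dt\ \ge\ -\frac{\Delta_k}{\theta}\,\tau^{-1-\theta}-C_1Bm.$$

Since $\mu_k\le Bm$, it follows that

$$\mu_k\le\Delta_k/\tau+C_2m\tau^\theta,\qquad C_2=B(1+\theta C_1).$$

Put $\varepsilon_k=\mu_k/(2C_2m)<1$ and choose $\tau=\varepsilon_k^{1/\theta}$. Then $\Delta_k\ge\tau\mu_k/2$, that is,

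$$\varepsilon_{k+1}\le\varepsilon_k\big(1-\varepsilon_k^{1/\theta}/2\big).$$

As long as $\varepsilon_{k+1}>0$, this implies $\varepsilon_{k+1}^{-1/\theta}\ge\varepsilon_k^{-1/\theta}+1/(2\theta)$. Hence $\varepsilon_k\le(2\theta/k)^\theta$. ∎

**4.** We turn to lower bounds. It is convenient to construct terms of different sizes and to normalize them afterwards.

**Lemma 4.** Let $D$ be compact, and let finitely many positive continuous terms $f_j$, with sum $\Phi$, satisfy (3). Put $\delta_j=\min_Df_j$. For large $L$ replace $f_j$ by $m_j=\lfloor L\delta_j\rfloor$ copies of $Lf_j/m_j$. The new problem is admissible, its objective is $L\Phi$, and it generates the same sequences (2). Its number of terms satisfies $m\le L\min_D\Phi$. As $L\to\infty$, we have $m/L\to\sum\delta_j$, and $Lf_j/m_j\to f_j/\delta_j$ uniformly.

**Proof.** The expression $f(x)^r/f(y)^{r-1}$ is homogeneous of degree one in $f$. The replacement therefore multiplies both $\Phi$ and $\phi$ by $L$. The other assertions follow from the definition of $m_j$ and from $\sum\delta_j\le\min_D\Phi$. ∎

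For differentiable terms we shall use the identity

$$\nabla_x\phi(x,y)=\nabla\Phi(x)+\sum_j\left[\left(\frac{f_j(x)}{f_j(y)}\right)^{r-1}-1\right]\nabla f_j(x).\tag{11}$$

**Theorem 5.** For $r>1$ and $B>1$ there is $c>0$ with the following property. For every $N\ge1$ there is an admissible problem on $D=[0,1]$, with $C^2$ terms and affine $\Phi$, such that $x^0=0$ and the minimizer $z=1$ satisfy (7), and every sequence (2) starting at $x^0$ satisfies

$$\frac{\Phi(x^N)-\Phi(z)}m\ge c\,N^{-1/r}.$$

**Proof.** Let $\zeta=1/(2N)$. By smoothing $\max\{t,\zeta/2\}$ we obtain a convex nondecreasing $C^2$ function $\chi$ which equals $\zeta/2$ for $t\le0$ and equals $t$ for $t\ge\zeta$. Put $\psi=\chi^\sigma$. For a large integer $J$ take the terms

$$f_j(x)=\frac1J\,\psi\Big(\frac jJ-x\Big),\quad j=1,\dots,2J,\qquad f_{2J+1}(x)=\frac3{1-\sigma}(2-x)^\sigma.$$

They are positive and nonincreasing, and their $r$-th powers are convex. Their sum $U$ is bounded by a constant depending only on $r$. The last term alone gives $U'\le-3\sigma/2$. As $J\to\infty$, uniformly on $[0,1]$,

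$$U''(x)\to\psi'(2-x)-\psi'(-x)-3\sigma(2-x)^{\sigma-2}=-\sigma(1+x)(2-x)^{\sigma-2}.$$

Thus $U$ is concave for large $J$.

The number $c_0=2^{1+\sigma}-1-3^\sigma$ is positive by strict concavity of $t^\sigma$. Put $\varepsilon=\min\{c_0/2,\sigma\}\,\zeta^\sigma$, and add the term

$$f_0(x)=E-\varepsilon x-U(x).$$

Here $E=E(r,B)>0$ is so large that $B\min f_0>E$. The function $f_0$ is positive, convex and increasing, and $\Phi(x)=E-\varepsilon x$. Hence (3) holds.

Let $0\le y$ and $x=y+\zeta\le1$. All terms are monotone, so every summand in (11) is non-negative. If $t=j/J-x\in[\zeta,2\zeta]$, the summand for $f_j$ equals $\sigma J^{-1}[t^{\sigma-1}-(t+\zeta)^{\sigma-1}]$. As $J\to\infty$, the sum of these summands tends, uniformly in $y$, to

$$\sigma\int_\zeta^{2\zeta}[t^{\sigma-1}-(t+\zeta)^{\sigma-1}]\,dt=c_0\zeta^\sigma>\varepsilon.$$

So for large $J$ the convex function $\phi(\cdot,y)$ has a positive derivative at $y+\zeta$. Consequently $x^{k+1}\le x^k+\zeta$ for all $k$, and $\Phi(x^N)-\Phi(1)\ge\varepsilon/2$.

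It remains to apply Lemma 4. We have $f_j(1)=\delta_j$ for $j\ge1$, while $f_0(1)<B\delta_0$ and $\Phi(0)=E<B\sum\delta_j$. The normalized problem therefore satisfies (7) for large $L$. Its error divided by $m$ is at least $\varepsilon/(2E)$. ∎

**5.** In Theorem 5 some terms start at a height which grows with $N$. We now keep all terms in a fixed interval $[1,K]$, so that the weights in (2) are uniformly comparable. We first need a family of terms whose sum is strongly concave near one point. The number $\theta_K$ enters through the total size of this family.

**Lemma 6.** Let $1<K<\infty$ and $\theta_K<\vartheta<1$. There is $C=C(r,K,\vartheta)$ such that for every $S\ge1$ one can find finitely many positive nonincreasing functions $u_j\in C^2[0,1]$ with the following properties. Each $u_j^r$ is convex, $\max u_j<K\min u_j$, and, with $W=CS^{1+\vartheta}$,

$$\sum u_j''\le0\ \text{ on }[0,1],\qquad\sum u_j''\le-S^2\ \text{ on }[0,1/S],\tag{12}$$

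$$\sum(u_j+|u_j'|)\le W\ \text{ on }[0,1],\tag{13}$$

$$\sum\left[1-\left(\frac{u_j(t)}{u_j(t')}\right)^{r-1}\right]|u_j'(t)|\le W\,\frac{t-t'}t,\qquad0\le t'<t\le1.\tag{14}$$

**Proof.** By Lemma 2 and continuity there is $K_1\in(1,K)$ with $I_{K_1}(\vartheta)<0$. Put $y_1=1-K_1^{-r}$. Let $\chi$ be the convolution of $\max\{1-y,K_1^{-r}\}$ with an even non-negative mollifier supported in $[-\zeta,\zeta]$, where $\zeta<\min\{y_1,1-y_1\}$. The function $\psi=\chi^\sigma$ equals $(1-y)^\sigma$ on $[0,y_1-\zeta]$ and equals $1/K_1$ on $[y_1+\zeta,\infty)$. Define

$$Z(Y)=\int_0^Y\psi''(y)\,y^{-\vartheta}dy.$$

Two integrations by parts give

$$Z(\infty)=\vartheta(1+\vartheta)\int_0^\infty(\psi(y)-1+\sigma y)\,y^{-2-\vartheta}dy,$$

which tends to $\vartheta(1+\vartheta)I_{K_1}(\vartheta)<0$ as $\zeta\to0$.

Since $\chi''\ge0$, $|\chi'|\le1$ and $\chi\ge K_1^{-r}$, the function $\psi''$ has a lower bound independent of $\zeta$. Hence $Z(Y)\le Z(\infty)+O(\zeta)$ for $Y\ge y_1-\zeta$. On $[0,y_1-\zeta]$ we have $\psi''\le-\sigma(1-\sigma)$. We can therefore fix $\zeta$ and $c>0$ such that

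$$Z(Y)\le-c\min\{1,Y\}^{1-\vartheta},\qquad Y>0.$$

Put $s_0=y_1-\zeta$ and

$$V(t)=\frac{s_0^{-1-\vartheta}}{1-\vartheta}\,\psi(s_0t)+\int_{s_0}^S\psi(st)\,s^{-2-\vartheta}ds.$$

The second derivative of the first summand is $\psi''(s_0t)\int_0^{s_0}s^{-\vartheta}ds$. Since $\psi''$ decreases on $[0,s_0]$, we obtain for $0<t\le1$

$$V''(t)\le\int_0^S\psi''(st)\,s^{-\vartheta}ds=t^{\vartheta-1}Z(St)\le-c\min\{1/t,S\}^{1-\vartheta}.$$

Multiply $V$ by $2S^{1+\vartheta}/c$ and replace the integral by a Riemann sum. The Riemann sums converge in $C^2[0,1]$, so a sufficiently fine one gives functions $u_j(t)=a_j\psi(s_jt)$ satisfying (12). Since $\int_{s_0}^\infty(1+s)s^{-2-\vartheta}ds<\infty$, we also have

$$\sum a_j(1+s_j)\le CS^{1+\vartheta}.$$

This gives (13). The $j$-th summand in (14) vanishes unless $s_jt<1$. Since $\ln\psi$ is Lipschitz, this summand is at most

$$Ca_js_j^2(t-t')\le Ca_js_j(t-t')/t.$$

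This gives (14). ∎

**Theorem 7.** For every $r>1$ there is $K_0$ with the following property. If $K_0<K<\infty$ and $\theta>\theta_K$, then for every $N\ge1$ there are an admissible problem on a simplex, with $C^2$ terms, $1\le f_i\le K$ and affine $\Phi$, and a point $x^0$, such that $x^1,\dots,x^N$ are uniquely determined by (2) and

$$\frac{\Phi(x^N)-\min_D\Phi}m\ge c\,N^{-\theta}.$$

Here $c>0$ depends only on $r$, $K$ and $\theta$.

**Proof.** We may assume $\theta<1$. Let

$$D=\Big\{x=(x_0,\dots,x_n):x_l\ge0,\ \sum x_l=1\Big\},$$

with vertices $e^0,\dots,e^n$. We shall construct positive terms, each with convex $r$-th power and with $\max f<K\min f$, whose sum is

$$\Phi(x)=E-\eta\sum_l l\,x_l,\qquad E=O(n^{1+\theta}),$$

where $\eta>0$ does not depend on $n$. For a term $f$, for $1\le k\le n$ and for $l\ne k$ put

$$h=l-k,\qquad P_f=\left[\left(\frac{f(e^k)}{f(e^{k-1})}\right)^{r-1}-1\right]\langle\nabla f(e^k),e^l-e^k\rangle.$$

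Our aim is the inequality

$$\sum_fP_f>\eta h\qquad\text{for all such }k,l.\tag{15}$$

By (11), it says that the convex function $\phi(\cdot,e^{k-1})$ has a positive derivative along every edge leaving $e^k$. Then $e^k$ is its unique minimizer, and the procedure started at $e^0$ visits the vertices one at a time.

A) *Earlier vertices and nearby later vertices.* Let $T\ge2$ be an integer, to be fixed below, and put $p(s)=\min\{\max\{1,2s\},2T\}$. Take the affine terms

$$\sum_l x_l\,p(l-j),\qquad j=1-T,\dots,n-1.\tag{16}$$

Their values lie in $[1,2T]$. Their contribution to $\sum P_f$ is

$$F(h)=\sum_{s=1}^T\lambda_s\,(p(s+h)-p(s)),\qquad\lambda_s=\left(\frac{p(s)}{p(s-1)}\right)^{r-1}-1.$$

We have $0<\lambda_s\le C_r/s$, where $C_r$ depends only on $r$. Put

$$\lambda=\lambda_1=2^{r-1}-1,\qquad\eta=2\sum_{s=1}^T\lambda_s-\frac\lambda2.$$

Then $\eta\ge\lambda$ and $\eta=O(\ln T)$.

If $h<0$, then $p(s+h)-p(s)\ge2h$ for all $s$, and for $s=1$ this difference is $-1\ge h$. Hence $F(h)\ge\eta h+\lambda|h|/2$. If $0<h\le T/2$, then

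$$F(h)\ge2h\sum_{s\le T-h}\lambda_s\ge\eta h+\frac{\lambda h}2-\frac{4C_rh^2}T.$$

With $\gamma=\min\{1/2,\lambda/(16C_r)\}$ we conclude that

$$F(h)\ge\eta h+\frac\lambda4|h|\quad\text{for }h\le\gamma T,\qquad F(h)\ge0\quad\text{for }h>0.\tag{17}$$

B) *Terms for the distant later vertices.* Let $T\ge2/\gamma$, and let $d_0$ be the largest power of two not exceeding $\gamma T/2$. The letter $d$ will run over the powers of two in $[d_0,n]$. Put

$$\kappa=3\big(1-(2/3)^{r-1}\big),\qquad M=4(\eta+\lambda)/\kappa.$$

For each $d$ we shall choose a number $S_d\ge1$ and a family from Lemma 6 with $S=S_d$. Denote the bound $W$ for this family by $W_d$, and put $\beta_d=Md/S_d$. Introduce the linear functions

$$G_{d,b}(x)=\sum_lx_l\min\{1,(l/d-b)_+^2\},\qquad b=1,\dots,\lceil n/d\rceil,$$

which map $D$ into $[0,1]$. For $j=1,\dots,n$ take the two terms

$$\beta_d\Big[1+2x_{j-1}+\big(x_j-S_dG_{d,\lceil j/d\rceil}(x)\big)_+^3\Big],\tag{18}$$

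$$\frac{48\beta_d}{\sigma(1-\sigma)}\,(1+x_j)^\sigma.\tag{19}$$

For each $b$ and each function $u$ of the chosen family take also the term

$$12\beta_d\,u(G_{d,b}(x)).\tag{20}$$

The terms (18) are convex and take values in $[\beta_d,3\beta_d]$. The terms (19) and (20) have convex $r$-th powers.

For each $d$ the sum of the terms (18)–(20) is concave. Indeed, with $G=G_{d,\lceil j/d\rceil}$, the second derivative of (18) in a direction $\xi$ is

$$6\beta_d\,(x_j-S_dG(x))_+\,(\xi_j-S_dG(\xi))^2\le12\beta_d\,\xi_j^2+12\beta_d\,x_jS_d^2\,G(\xi)^2\,\mathbf 1_{\{G(x)\le1/S_d\}}.$$

The second derivative of (19) is at most $-12\beta_d\xi_j^2$, which compensates the first summand. Since $\sum x_j\le1$, the second summands with a given value $b=\lceil j/d\rceil$ are compensated by the terms (20) with that $b$, in view of (12).

C) *The contribution of these terms to (15).* Fix $d$ and $k$. The term (18) with $j=k$ equals $3\beta_d$ at $e^{k-1}$ and $2\beta_d$ at $e^k$. With $G=G_{d,\lceil k/d\rceil}$, its derivative at $e^k$ in the direction $e^l-e^k$ is

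$$\beta_d\big[2\cdot\mathbf 1_{\{l=k-1\}}-3-3S_dG(e^l)\big].$$

So for this term $P_f\ge\kappa Md\,G(e^l)\ge0$. If $h\ge2d$, then $G(e^l)=1$, and

$$P_f\ge4(\eta+\lambda)d.\tag{21}$$

Among the remaining terms (18), only those with $j=k\pm1$ take different values at $e^{k-1}$ and $e^k$. Their cubic parts have zero gradient at $e^k$. Among the terms (19), only those with $j=k-1,k$ take different values. Together these terms contribute at least $-C_r'\beta_d$, where $C_r'$ depends only on $r$.

The terms (20) contribute only if $i=k-bd$ lies in $\{1,\dots,d\}$, and this happens for at most one $b$. In that case put $t=i^2/d^2$ and $t'=(i-1)^2/d^2$. The contribution equals the left side of (14) multiplied by $12\beta_d\,(G_{d,b}(e^l)-t)$. For $h>0$ it is non-negative. For $h<0$ we have

$$\frac{t-t'}t\le\frac2i,\qquad0\le t-G_{d,b}(e^l)\le\frac{2i|h|}{d^2},$$

so the contribution is at least $-48\beta_dW_d|h|/d^2$.

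Since $|h|\ge1$, the negative contributions for a given $d$ total at most $\ell_d|h|$ in absolute value, where

$$\ell_d=C_r'\beta_d+48\beta_dW_d/d^2.$$

If $h>\gamma T$, then $h\ge2d_0$, and one of our values of $d$ satisfies $2d\le h<4d$. For this $d$ the right side of (21) is at least $(\eta+\lambda)h$. Combining this with (17), we find that for every $h\ne0$ the terms constructed so far satisfy

$$\sum P_f\ge\eta h+\Big(\frac\lambda4-\sum_d\ell_d\Big)|h|.\tag{22}$$

D) *Choice of the parameters.* Consider a triple $(K',\vartheta,\theta')$ with $1<K'<\infty$ and $\theta_{K'}<\vartheta<\theta'<1$. If we take $S_d=d^{\theta'/\vartheta}$ and apply Lemma 6 with $K'$ and $\vartheta$, then

$$\beta_dW_d\le CMd^{1+\theta'},\qquad\ell_d\le CM\big(d^{1-\theta'/\vartheta}+d^{\theta'-1}\big).\tag{23}$$

Here $C$ depends only on $r$ and on the triple. Both exponents in the bound for $\ell_d$ are negative.

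We use two triples, so that $K_0$ will not depend on $\theta$. The first has $K'=2$ and is fixed in terms of $r$ alone. Since $M=O(\ln T)$ and $d_0\ge\gamma T/4$, we can fix $T=T(r)$ so large that, for this triple, the sum of $\ell_d$ over all powers of two $d\ge d_0$ is at most $\lambda/16$. Put $K_0=2T$. The numbers $\eta$ and $M$ are now fixed.

Given $K>K_0$ and $\theta\in(\theta_K,1)$, the second triple is $(K,\vartheta,\theta)$ with $\vartheta=(\theta_K+\theta)/2$. Choose $d_1\ge d_0$ so large that, for this triple, the sum of $\ell_d$ over all powers of two $d\ge d_1$ is at most $\lambda/16$.

Use the first triple for $d<d_1$ and the second for $d\ge d_1$. Then

$$\sum_d\ell_d\le\lambda/8,\qquad\beta_dW_d=O(d^{1+\theta}).\tag{24}$$

Here and below the implied constants depend only on $r$, $K$ and $\theta$. Every term constructed satisfies $\max f<K\min f$.

E) *The last term.* Let $U$ be the sum of the terms (16) and (18)–(20). It is concave. By (13) and (24),

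$$0\le U\le O(n)+12\sum_d\lceil n/d\rceil\,\beta_dW_d=O(n^{1+\theta}).$$

Moreover, for all $0\le k,l\le n$,

$$|\langle\nabla U(e^k),e^l-e^k\rangle|\le O(n^\theta)\,|h|.\tag{25}$$

To see this, note that the terms (16) give at most $2T|h|$, and that

$$\sum_b|G_{d,b}(e^l)-G_{d,b}(e^k)|\le2|h|/d.$$

For each $d$, only the cubic part with $j=k$ can have a nonzero gradient at $e^k$, so the terms (18) and (19) give $O(\beta_d+M)|h|$. By (13), the terms (20) give at most $24\beta_dW_d|h|/d$. Summation over $d$ proves (25).

Now add the term

$$f_0(x)=E-\eta\sum_ll\,x_l-U(x),\qquad E=C_3n^{1+\theta},$$

with $C_3$ so large that $E/2\le f_0\le E$. It is convex, and the sum of all terms has the required form.

The estimate (25) holds also for $f_0$. Applying it at both ends of the edge $[e^{k-1},e^k]$ and using convexity, we get $|f_0(e^k)-f_0(e^{k-1})|=O(n^\theta)$. Hence

$$|P_{f_0}|\le O(n^{2\theta}/E)\,|h|=O(n^{\theta-1})\,|h|.$$

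Together with (22) and (24), this proves (15) for all $n\ge n_0(r,K,\theta)$.

Take $n=\max\{2N,n_0\}$ and $x^0=e^0$. Then $x^N=e^N$ and $\Phi(x^N)-\min_D\Phi\ge\eta n/2$. For large $L$, Lemma 4 gives an admissible problem with the same iterates and with all terms in $[1,K]$. Its error divided by $m$ is at least $\eta n/(2E)\ge cN^{-\theta}$. ∎

**Remark.** The problems in Theorems 5 and 7 depend on $N$, as they must by Theorem 1. Theorem 3 holds for every $K>1$, but we have shown that its exponent is exact only for $K>K_0$ and for $K=\infty$. For smaller $K$ the exact exponent remains open. For finite $K$, Theorem 7 also leaves room for an improvement by a factor such as a power of $\ln k$.

**6. Example 1.** The convexity of the compositions cannot be omitted from (3). Let $D=[0,1]$, $g_1(\alpha)=g_2(\alpha)=\alpha^2$, and

$$f_1(x)=2+\sqrt x,\qquad f_2(x)=2-\sqrt x-x/4.$$

The sum $\Phi=4-x/4$ is minimized at $1$. At $x^0=0$ the two weights are equal, and

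$$f_1^2+f_2^2=\tfrac12\big[(4-x/4)^2+(2\sqrt x+x/4)^2\big]\ge8+x,$$

with equality at $0$. Thus $x^k=0$ for all $k$.

This example satisfies the stated hypotheses of [3, Theorem 1]. The proof given there uses the convexity of $\phi(\cdot,y)$, which is not among those hypotheses. Condition (3) supplies it, and our Theorem 1 shows that the bounded subsequence is then unnecessary.

**Example 2.** Suppose that an admissible problem has convex terms and that (7) holds. This covers $f_i(x)=(1+|x-a_i|^2)^{1/2}$ with $r=2$, for which (2) is a smoothed form of Weiszfeld's algorithm [9]. Here the argument of [3, Lemma 3] applies. With $w_i=f_i(z)/f_i(x^k)-1\in[-1,B]$, the inequality (4) and convexity of the terms give

$$\mu_{k+1}\le\mu_k+\sum_if_i(x^k)\,\frac{(1+\tau w_i)^r-1}r\le(1-\tau)\mu_k+C(r,B)\,m\tau^2,\qquad0\le\tau\le1.$$

Hence $\mu_k/m\le C(r,B)/k$. The smaller exponents in Theorems 5 and 7 are therefore caused by the nonconvexity of the terms.

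Later estimates of order $1/k$ for reweighting and majorization methods on convex problems are due to Beck [1], Hong, Wang, Razaviyayn and Luo [4], and Mairal [5]. The closest to our setting is [5], which needs no convexity of the individual terms. Its constant involves the radius of a level set and a Lipschitz constant for the gradient of $\phi(\cdot,y)-\Phi$. Theorem 3 needs neither quantity to be finite, and Theorems 5 and 7 show that bounds on the values of the terms cannot replace them without a loss in the exponent.

Reweighting for concave functions of convex functions, with convergence to critical points, is studied in [6]. Nonconvex penalties chosen so that the whole objective remains convex are used in [7]. The general idea of prescribing the iterates and then building a problem to fit them, which we follow in Section 5, is familiar from [2] and [8]. We know of no earlier occurrence of the estimates in Theorems 3, 5 and 7.
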